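\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mbx}{\mathbf{x}}
\newcommand{\mbz}{\mathbf{z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\,;\,}
\newcommand{\KL}[2]{\mathrm{KL}\big(#1\,\|\,#2\big)}

\title{Amortized Variational Inference:\\ Why Only Simple Hierarchical Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorized variational inference (F-VI) gives every local latent variable its own variational parameter. Amortized variational inference (A-VI) computes that parameter from the matching observation, using one shared function. A theorem of Margossian and Blei says that A-VI can match F-VI on simple hierarchical models, and that no other graph offers this guarantee. In this paper we give a short, self-contained proof. Sufficiency follows from the chain rule for the Kullback-Leibler divergence. Necessity follows from a single finite model, defined on any graph, in which each latent variable picks a color that its parents have not taken. Neither direction uses the coordinate-ascent equations or requires us to evaluate an integral.
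\end{abstract}

\section{INTRODUCTION}

A latent variable model $p(\theta,\mbz,\mbx)$ explains data $\mbx=x_{1:N}$ through a global variable $\theta$ and one local variable $z_n$ per observation. Variational inference replaces the posterior $p(\theta,\mbz\mid\mbx)$ with the member $q$ of a tractable family that has the least Kullback-Leibler (KL) divergence to it \citep{Blei2017}.

\emph{Factorized variational inference} (F-VI) searches over the products
\begin{equation}\label{eq:family}
  q(\theta,\mbz\s\nu)=q_0(\theta\s\nu_0)\prod_{n=1}^N q(z_n\s\nu_n).
\end{equation}
\emph{Amortized variational inference} (A-VI) searches over the same products, subject to $\nu_n=f(x_n)$ for one \emph{inference function} $f$. The price of this constraint is the \emph{amortization gap} \citep{Cremer2018}.

When is there no price to pay? \citet[Theorem 3.4]{Margossian2024} answer that the gap can be closed for \emph{simple hierarchical models},
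\begin{equation}\label{eq:simple}
  p(\theta,\mbz,\mbx)=p(\theta)\prod_{n=1}^N p(z_n\mid\theta)\,p(x_n\mid z_n,\theta),
\end{equation}
and that a graph on which it can always be closed supports only such models. In this paper we prove their theorem from two observations.

First, under Eq.~\eqref{eq:simple} the objective is a sum with one term per data point. Equal observations contribute the same term, so they can share a parameter.

Second, when all observations are equal, A-VI makes $z_1,\dots,z_N$ independent and identically distributed (i.i.d.). Two i.i.d.\ draws from a finite set sometimes coincide. Yet one edge from $z_i$ to $z_j$ or to $x_j$ lets a model insist that $z_i\neq z_j$, and then the divergence of A-VI is infinite. The same model handles edges that leave an observation.

\paragraph{Plan.} In \S\ref{sec:prelim} we fix notation. In \S\ref{sec:main} we state the theorem and prove it in full. We then add two complements, which the proof does not use: an example that explains the form of the counterexample (\S\ref{sec:dense}), and a converse for a variational family prescribed in advance, such as the Gaussians (\S\ref{sec:families}).

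\paragraph{Related work.} \citet{Margossian2024} derive both directions from the coordinate-ascent (CAVI) formula for an optimal factor. For the converse, they argue that terms involving other observations must drop out of this formula, and they delete the edges $z_i\to z_j$ and $z_i\to x_j$ that produce those terms. That argument does not construct a model in which the terms separate two factors. We replace it with such a construction, which also covers the edges $x_i\to z_j$ and $x_i\to x_j$. We know of no other proof of the converse.

The idea behind our proof of sufficiency is due to \citet[\S5]{Agrawal2021}. Working with conditional factors $q(z_n\mid\theta)$, they split the objective into local problems that differ only through the local data. We apply their idea to Eq.~\eqref{eq:family}, arranged so that every term is nonnegative and ties are harmless.

The converse borrows a principle from distributed computing: identical processors in identical positions cannot break symmetry \citep{Angluin1980}, and so cannot color a graph \citep{Hirvonen2020}. Symmetry also underlies lifted inference, where \citet{Bui2013} show that tying symmetric parameters costs nothing if the variational problem is convex. The F-VI problem need not be convex, and our counterexample exploits this.

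\section{PRELIMINARIES}\label{sec:prelim}

The observations take values in $\mathcal X$ and the local variables in $\mathcal Z$. All spaces are standard Borel. The local factors come from a family $\cQ_\ell=\{q(\cdot\s u):u\in\mathcal U\}$, in which distinct parameters give distinct distributions. Given data $\mbx$, an \emph{optimum} of F-VI is a vector $\nu^*=(\nu_0^*,\dots,\nu_N^*)$ that minimizes
\[
  K(\nu)=\KL{q(\theta,\mbz\s\nu)}{p(\theta,\mbz\mid\mbx)}.
\]

\begin{definition}\label{def:ideal}
A map $f:\mathcal X\to\mathcal U$ is an ideal inference function for the data $\mbx$ if some optimum $\nu^*$ satisfies $\nu_n^*=f(x_n)$ for $n=1,\dots,N$.
\end{definition}

The map $f$ may depend on the data set. We use three textbook properties of the divergence. It lies in $[0,\infty]$ and vanishes exactly when its arguments agree. It is infinite if its first argument gives positive mass to a null set of the second. Finally, it obeys the chain rule \citep[Appendix C]{Dupuis1997}, an identity in $[0,\infty]$:
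\[
  \KL{q(a,b)}{p(a,b)}=\KL{q(a)}{p(a)}+\E_{q(a)}\,\KL{q(b\mid a)}{p(b\mid a)}.
\]

\section{GRAPHS THAT GUARANTEE AN IDEAL INFERENCE FUNCTION}\label{sec:main}

Let $\mathcal G$ be a directed acyclic graph on $\theta,z_{1:N},x_{1:N}$. As in all the graphs of \citet{Margossian2024}, $\theta$ has no parents and every edge $z_n\to x_n$ is present. Edges out of $\theta$ are optional. Any other edge joins variables with different indices. We call it a \emph{cross edge}, and we call its tail a \emph{cross parent} of its head.

\begin{definition}\label{def:exch}
A model that factorizes according to $\mathcal G$ is exchangeable if it has
\begin{itemize}
  \item[(i)] {\normalfont local dependence:} $p(x_n\mid\mbz,\theta)\neq p(x_n\mid\mbz_{-n},\theta)$ for every $n$;
  \item[(ii)] {\normalfont conditional independence:} $p(\mbx\mid\mbz,\theta)=\prod_n p(x_n\mid\mbz,\theta)$;
  \item[(iii)] {\normalfont common distributional forms:} one rule gives the law of every $z_n$ from $\theta$ and its cross parents, and one rule gives the law of every $x_n$ from $\theta$, $z_n$ and its cross parents. Neither rule sees any index.
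\end{itemize}
An exchangeable model is simple hierarchical if it satisfies Eq.~\eqref{eq:simple}, with the same two conditional laws for every $n$.
\end{definition}

These are the conditions of \citet{Margossian2024}. They admit time series, so they do not ask for a permutation-invariant joint law. We read (iii) strictly: the values of the latent and of the observed cross parents reach a rule only as two unordered lists. A looser reading admits more models, which leaves item 1 below unchanged and makes item 2 easier.

\begin{theorem}[\citealp{Margossian2024}]\label{thm:main}
\leavevmode
\begin{enumerate}
  \item A simple hierarchical model has an ideal inference function, for any variational family and any data set on which F-VI has an optimum.
  \item If every exchangeable model on $\mathcal G$ has an ideal inference function in this sense, then $\mathcal G$ has no cross edge. Hence every exchangeable model on $\mathcal G$ is simple hierarchical.
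\end{enumerate}
\end{theorem}

\begin{proof}[Proof of item 1]
By Eq.~\eqref{eq:simple}, the posterior is $p(\theta\mid\mbx)\prod_n p(z_n\mid\theta,x_n)$, with the same kernel $p(z\mid\theta,x)$ for every $n$. Take an optimum $\nu^*$ and write $q_0^*=q_0(\cdot\s\nu_0^*)$. The chain rule gives
\begin{equation}\label{eq:split}
  K(\nu_0^*,\nu_1,\dots,\nu_N)=\KL{q_0^*(\theta)}{p(\theta\mid\mbx)}+\sum_{n=1}^N D(\nu_n,x_n),
\end{equation}
where $D(u,x)=\E_{q_0^*(\theta)}\KL{q(z\s u)}{p(z\mid\theta,x)}$. For each value $x$ in the data, let $f(x)$ minimize $D(\cdot,x)$ over the finite set $\{\nu_1^*,\dots,\nu_N^*\}$, and define $f$ arbitrarily elsewhere. Replacing each $\nu_n^*$ by $f(x_n)$ increases no term of Eq.~\eqref{eq:split}. The result is again an optimum, so $f$ is ideal.
\end{proof}

\begin{proof}[Proof of item 2]
Suppose $\mathcal G$ has a cross edge. Let $\theta$ be constant, $\mathcal X=\{0,1\}$ and $\mathcal Z=\{0,1,\dots,N+1\}$. Let $\cQ_\ell$ be the categorical family of all distributions on $\mathcal Z$. F-VI then has an optimum, because $K$ is lower semicontinuous on a compact set.

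For a node $v$, let $C(v)$ be the set of \emph{colors} $1,\dots,N+1$ that are not the value of any cross parent of $v$. Generate the variables in topological order by
\begin{equation}\label{eq:color}
  z_n\sim\mathrm{Uniform}\big(\{0\}\cup C(z_n)\big),\qquad x_n=\mathbf 1\{z_n\in C(x_n)\}.
\end{equation}
These rules satisfy (iii). They make $\mbx$ a function of $\mbz$, which gives (ii). Next, take any $\mbz$ with $z_n\in\{0,n+1\}$ for all $n$. No variable other than $z_n$ has the value $n+1$, so this $\mbz$ has positive probability and yields $x_n=\mathbf 1\{z_n\ne0\}$. Changing $z_n$ alone can thus change $x_n$, which gives (i).

Observe $\mbx=(1,\dots,1)$, as produced by $\mbz=(2,\dots,N+1)$. Every inference function makes the $z_n$ i.i.d.\ under $q$, so it suffices to find a product distribution that beats every i.i.d.\ one.

\emph{Case 1: some cross edge leaves a latent variable.} Say it runs from $z_i$ to $z_j$ or $x_j$. Since $x_j=1$, the value $z_j$ lies in $C(x_j)$. Being nonzero, it also lies in $C(z_j)$. So the posterior forbids $z_i=z_j$. Every i.i.d.\ distribution gives this event positive mass and so has infinite divergence. The point mass at $(2,\dots,N+1)$ is a product with finite divergence.

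\emph{Case 2: all cross edges leave observations.} Every cross parent now has the value $1$, so the sets $C(v)$ do not depend on $\mbz$. The posterior is therefore the product of the uniform laws on $C(z_n)\cap C(x_n)$. Its $n$th factor omits color $1$ exactly when a cross edge enters $z_n$ or $x_n$. This happens for some $n$, but not when $x_n$ is the first observation in topological order. So the posterior is a product that is not i.i.d. It has divergence zero, while every i.i.d.\ distribution has positive divergence.

In both cases there is no ideal inference function. Hence $\mathcal G$ has no cross edge, and by (iii) its factorization is Eq.~\eqref{eq:simple}.
\end{proof}

\begin{remark}[Which optimum?]
If $K(\nu^*)<\infty$, then Eq.~\eqref{eq:split} shows that $\nu_n^*$ minimizes $D(\cdot,x_n)$ over $\mathcal U$. When these minimizers are unique, $f(x_n)=\nu_n^*$ for the very optimum we started from. This holds in the situation that the CAVI formula describes, where each factor is optimal among all distributions on $\mathcal Z$, because $D$ is strictly convex in the factor wherever it is finite. In a restricted family there may be several minimizers, and an optimum may assign different ones to equal observations. This is why Definition~\ref{def:ideal} says ``some optimum''.
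\end{remark}

\begin{remark}[Time series]
A cross parent with value $0$ removes no color, so Eq.~\eqref{eq:color} needs no special rule at the start of a sequence. With the edges $z_{n-1}\to z_n$ it is a homogeneous hidden Markov model started at $z_0=0$. With the edges $x_{n-1}\to z_n$ it is a saw time series started at $x_0=0$.
\end{remark}

\subsection{EXAMPLE: DENSE HIERARCHICAL MODEL}\label{sec:dense}

In the dense hierarchical graph, the cross edges are $z_i\to x_j$ for all $i\neq j$. Take $N=2$ in Eq.~\eqref{eq:color} and observe $\mbx=(1,1)$. The posterior is uniform on the six ordered pairs of distinct colors from $\{1,2,3\}$. A product has finite divergence only if its factors live on disjoint sets of colors. So F-VI gives one color to one variable and spreads the other variable evenly over the remaining two. There are six such optima, each with divergence $\log 3$, while the divergence of A-VI is infinite.

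On this graph, every counterexample must have several optima.

\begin{proposition}
If F-VI has a unique optimum for an exchangeable model on the dense hierarchical graph, then there is an ideal inference function.
\end{proposition}
\begin{proof}
By our strict reading of (iii), swapping the pairs $(z_n,x_n)$ and $(z_m,x_m)$ preserves the joint density. If $x_n=x_m$, swapping $\nu_n$ and $\nu_m$ therefore preserves $K$. Uniqueness gives $\nu_n^*=\nu_m^*$, so $f(x_n)=\nu_n^*$ is well defined.
\end{proof}

For instance, take $z_n\sim\mathcal N(0,1)$ and $x_n\sim\mathcal N(z_n+\sum_m z_m,\,1)$. The posterior is Gaussian, so its best factorized Gaussian approximation is unique, and there is no amortization gap. Yet every observation enters the CAVI formula for every factor. The presence of other observations in that formula thus does not create a gap by itself. The optimum must also break the symmetry of the posterior, and the coloring constraint forces it to.

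\subsection{Further variational families}\label{sec:families}

The proof of item 2 needs its hypothesis only for finite models with categorical factors. One may prefer to fix the variational family first, or to admit only strictly positive densities. The converse survives both restrictions.

\begin{proposition}\label{prop:families}
Fix $\mathcal Z$ and a family $\cQ_\ell$ that contains two distinct distributions with strictly positive densities relative to a common measure. If $\mathcal G$ has a cross edge, then there are an exchangeable model on $\mathcal G$ with strictly positive density, and a data set, for which some distribution of the form \eqref{eq:family} has smaller divergence than every amortized one.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:families}.
\end{proof}

In particular, item 2 holds for the factorized Gaussian family. Some condition on the family is needed, since A-VI and F-VI coincide when $\cQ_\ell$ has only one member.

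\section{DISCUSSION}

We proved the characterization of \citet{Margossian2024} with one identity and one model. Without cross edges, equal observations pose the same local problem and can share its solution. With a cross edge, the coloring model makes equal observations require different factors.

Some questions remain. Our counterexamples use repeated observations, as any counterexample must: when the $x_n$ are distinct, a lookup table is an ideal inference function. For continuous data it is natural to restrict $f$, say by a Lipschitz bound. How does the gap then depend on that bound and on the graph? And if $f$ may read several observations, which ones must it read to close the gap for every model on a given graph?

\appendix

\section{MISSING PROOFS}

Only Proposition~\ref{prop:families} remains to be proved.

\subsection{The converse for a prescribed variational family}\label{app:families}

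Let $r$ and $s$ be the two positive densities, and set $\mu=(r+s)/2$ and $g=(r-s)/(r+s)$. Then $|g|<1$. Since $\E_r g+\E_s g=\int(r-s)=0$ and $\E_r g-\E_s g=\int (r-s)^2/(r+s)>0$, we have $\E_r g=-\E_s g>0$.

Let $\theta$ be independent of everything else, with a prior taken from its own variational family. Its contribution to $K$ is nonnegative, and is zero when $q_0$ is the prior, so we omit it. Let the $z_n$ be independent with densities $\pi_n\in\{r,s,\mu\}$. Let $x_n$ take the values $0,+1,-1$ with probabilities
\[
  L_n,\qquad (1-L_n)\,\frac{1+g(z_n)}2,\qquad (1-L_n)\,\frac{1-g(z_n)}2 .
\]
Below we choose $\pi_n$ and $L_n\in(0,1)$ by rules that satisfy (iii) and use the value of no observation. So (ii) holds, and the joint density is positive. The odds of $x_n=+1$ against $x_n=-1$ are $r(z_n)/s(z_n)$. This random variable is nonconstant and independent of $\mbz_{-n}$, which gives (i).

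Observe $\mbx=(0,\dots,0)$. The posterior is proportional to $\prod_n\pi_n(z_n)L_n$, and every amortized distribution is i.i.d. At least one of the following cases applies.

\emph{(a) A cross edge enters a latent variable.} Take $L_n=1/2$. Take $\pi_n=s$ if $z_n$ has a cross parent and $\pi_n=r$ otherwise, just as a Markov chain may have an initial law that differs from its transition law. The first latent variable in topological order has no cross parent, because every observation comes after its own latent variable. So the posterior is a product in which both $r$ and $s$ occur. F-VI recovers it exactly and A-VI does not.

\emph{(b) A cross edge joins two observations.} Take $\pi_n=\mu$. Take $L_n=(1-g(z_n))/2$ if $x_n$ has an observed parent and $L_n=(1+g(z_n))/2$ otherwise. Then $\pi_nL_n$ equals $s/2$ or $r/2$, respectively. The first observation in topological order has no observed parent, so both occur, and we conclude as in (a).

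\emph{(c) The set $E=\{(i,n): i\neq n,\ z_i\to x_n\}$ is not empty.} For $\beta>0$, take $\pi_n=\mu$ and
\[
  L_n=\frac12\exp\Big\{-\beta\sum_{i:(i,n)\in E}\big(1+g(z_i)g(z_n)\big)\Big\}.
\]
The divergence of a product $q=\prod_n q_n$ from the posterior is
\[
  c_\beta+\sum_{n=1}^N\KL{q_n}{\mu}+\beta H(q),\qquad H(q)=\sum_{(i,n)\in E}(\E_{q_i}g)(\E_{q_n}g),
\]
where $c_\beta$ is finite and does not depend on $q$. If $q$ is i.i.d., then $H(q)$ is a sum of squares, so the divergence is at least $c_\beta$.

To do better, we use the standard random-cut argument \citep[Chapter 2]{Alon2016}. Choose each $q_n$ from $\{r,s\}$ by an independent fair coin. Then $H$ has mean zero, and it is positive when every $q_n$ is $r$. So some choice $\tilde q$ has $H(\tilde q)<0$, and this choice does not depend on $\beta$. Since $r,s\le2\mu$, the divergence of $\tilde q$ is at most $c_\beta+N\log2+\beta H(\tilde q)$. This is less than $c_\beta$ once $\beta>N\log 2/|H(\tilde q)|$. \qed

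\end{document}
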